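\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\def\paradot#1{\paragraph{#1.}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\agent}{\textsc{Policy-CTW}}

\begin{document}

\title{\bf A Context-Tree Agent that Competes with\\ Finite-State Controllers in Every Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a polynomial-time reinforcement learning agent whose guarantee needs no assumption on the dynamics of the environment.
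Performance is measured by how much discounted value a competing policy would gain by taking over from the agent at a random cycle.
Fix finite action and percept spaces, a discount $\gamma$ and an accuracy $\eps$.
Given its lifetime $T$, the agent uses $O(\log T)$ amortised arithmetic operations per cycle.
In every environment, with high probability, no $S$-state controller gains more than $\eps$, provided that $T\ge S^{\kappa}$.
Up to logarithmic factors $\kappa=\eps^{-\alpha}$, where $\alpha=\max\{2,\,1+\ln K/\ln(1/\gamma)\}$ and $K$ is the number of actions.
If sparse parity with noise is hard, then no polynomial-time agent improves on $\kappa$ by more than logarithmic factors, although $O(\kappa S\log S)$ cycles suffice in expectation when computation is unlimited.
The same agent is asymptotically within $\eps$ of every shift-closed class of observation-driven policies that any agent can learn.
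The construction applies Context Tree Weighting to plans, and places the agent's own action probabilities in its context.
\end{abstract}

\begin{quote}\small
\textbf{Keywords.} General Reinforcement Learning; Context Tree Weighting (CTW); Finite-State Controllers; Individual Sequences; Sparse Parity with Noise.
\end{quote}

\section{Introduction}

Veness, Ng, Hutter, Uther and Silver \cite{veness} asked whether the universal agent AIXI \cite{hutter} can be scaled down to a feasible algorithm.
This paper determines, for finite-state competitors, how much generality a feasible agent can have and how much experience it then needs.

\paradot{Feasible Universal Agents}
The MC-AIXI agent of \cite{veness} learns a model with Context Tree Weighting \cite{ctw} and plans in it by Monte-Carlo search.
Its authors identify two limitations.
The environment must be well predicted by a suffix tree of bounded depth, and exploration is left to a heuristic.
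A larger model class would ease the first limitation, but the guarantee would still require the world to be simple enough to model.
This is doubtful whenever the world contains other agents as complex as the learner.

\paradot{Simple Policies in Complex Worlds}
Data compression met the same difficulty and overcame it.
Ziv and Lempel \cite{lz} assumed nothing about the data and restricted only the competitor: one efficient algorithm matches every finite-state compressor on every sequence.
Feder, Merhav and Gutman \cite{fmg} did the same for prediction.
We seek the corresponding theorem for agents.
Here actions change the future, only the consequences of the chosen actions are seen, and there are no resets.
There are also $S^{\Theta(S)}$ controllers with $S$ states, so they cannot be handled one at a time.

\paradot{Main Results}
We compare the agent with a policy that watches its history and may take over at any cycle.
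Fix the $K\ge2$ actions, the finite percept space and the discount $\gamma$, and put
\begin{equation}\label{eq:alpha}
\alpha:=\max\Big\{2,\;1+\frac{\ln K}{\ln(1/\gamma)}\Big\}.
\end{equation}
Our agent, \agent, is given an accuracy and its lifetime $T$.
We prove three results.
\begin{enumerate}
\item In every environment, with high probability, no $S$-state controller gains more than $\eps$ on average by taking over, once $T\ge S^{\kappa}$ with $\kappa=O(\eps^{-\alpha}\ln^4(1/\eps))$ (Theorem~\ref{thm:main}).
The agent uses $O(\log T)$ amortised arithmetic operations per cycle.
\item If any agent, computable or not, can learn a shift-closed class of observation-driven policies in all environments, then \agent\ learns it to accuracy $\eps$ without being told the class (Theorem~\ref{thm:universal}).
\item If sparse parity with noise is hard, every polynomial-time agent needs an exponent $\Omega((\eps\ln(1/\eps))^{-\alpha})$, even when the environment is an $S$-state POMDP with binary observations and rewards (Theorem~\ref{thm:lower}).
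\end{enumerate}
With unlimited computation, $O(\kappa S\ln S)$ cycles suffice for the same expected regret.
Under the hardness assumption, then, feasibility turns $\kappa$ from a factor into an exponent, and a context tree is nearly the best that can be done.

\paradot{Paper Organisation}
Section~\ref{sec:setting} defines regret and the competitors.
Section~\ref{sec:mixture} reduces control to a redundancy bound for individual sequences.
Section~\ref{sec:ctw} builds an efficient mixture and bounds its redundancy.
Section~\ref{sec:together} derives the first two results, and Section~\ref{sec:lower} proves the third.
Sections~\ref{sec:discussion} and~\ref{sec:future} cover earlier work, limitations and open questions.

\section{The Agent Setting}\label{sec:setting}

\paradot{Notation}
We use the string notation of \cite{veness}: $x_{1:n}=x_1\ldots x_n$, $x_{<n}=x_{1:n-1}$ and $ax_{1:n}=a_1x_1\ldots a_nx_n$.
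The empty string is $\varnothing$.
The action space $\cA$ has $K\ge2$ elements.
The percept space $\cX=\cO\times\cR$ is finite, and $\cR\subset[0,1]$ is a set of rationals containing $0$ and $1$.
The \emph{loss} of a percept with reward $r$ is $\ell=1-r$.
The discount $\gamma\in(0,1)$ is rational.
Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $K$, $\cX$ and $\gamma$.

\paradot{Environments, Policies and Regret}
A \emph{history} is a string $h\in(\cA\times\cX)^*$.
An \emph{environment} $\mu$ assigns a distribution $\mu(\cdot\mid ha)$ on $\cX$ to every history $h$ and action $a$.
Nothing else is required of it.
A \emph{policy} $\sigma$ maps histories to actions.
An \emph{agent} may in addition use private random bits.
The value of $\sigma$ after a history $h$ of $t-1$ cycles is
\[
V^\sigma(h):=(1-\gamma)\,\E\Big[\sum_{k\ge0}\gamma^k r_{t+k}\Big]\in[0,1],
\]
where $\sigma$ chooses all actions from cycle $t$ onwards.

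\begin{defn}
The regret of an agent against $\sigma$ is the random variable
\[
R_T(\sigma):=\sum_{t=1}^T\big(V^\sigma(ax_{<t})-r_t\big),
\]
evaluated on the history generated by the agent.
\end{defn}

Replacing each $r_t$ by the agent's own normalised discounted return from cycle $t$ changes the sum by at most $1/(1-\gamma)$.
So $R_T(\sigma)/T$ is essentially the gain from handing control to $\sigma$ at a uniformly random cycle.
For an optimal $\sigma$, this is the quantity behind weak asymptotic optimality \cite{lh} and discounted regret \cite{he}.

Comparison along the agent's own history is needed because an unknown environment may contain traps.
If $\sigma$ can recover from the agent's mistakes, the usual comparison follows.
Suppose that from every history, and for every $n$, the expected reward of $\sigma$ over the next $n$ cycles is at least $gn-C$.
Summation by parts gives $V^\sigma\ge g-(1-\gamma)C$.
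Hence $R_T(\sigma)\le\eps T$ implies an average reward of at least $g-(1-\gamma)C-\eps$.

\paradot{Controllers and Width}
\begin{defn}
An $S$-state controller is a policy computed by a deterministic automaton with at most $S$ states.
The automaton reads one action-percept pair per cycle, and its state determines the action it recommends.
\end{defn}

A controller may remember an event for arbitrarily long.
Our analysis depends only on how many ways it can behave over a short stretch.

\begin{defn}\label{def:width}
A set $\cG$ of policies covers $\sigma$ at length $n$ if, for every history $h$ and every history $u$ of at most $n$ cycles, some $g\in\cG$ satisfies $g(v)=\sigma(hv)$ for all proper prefixes $v$ of $u$.
The width $S_\sigma(n)$ is the least size of such a set.
\end{defn}

An $S$-state controller has $S_\sigma(n)\le S$: take one copy of it for each starting state.
If it also has $c$ counters, which it can increment, decrement and test for zero once per cycle, then $S_\sigma(n)\le S(n+1)^c$.
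This is because counter values of $n$ or more cannot be told apart within the stretch.

\section{Mixture Agents}\label{sec:mixture}

A Bayesian agent weights each model by its likelihood.
We weight advisers by a score that takes the place of a likelihood and is meaningful in every environment.
The ingredients of this section are standard: exponential weights with importance sampling \cite{exp4}, implicit exploration \cite{neu}, and geometric restarts \cite{kl}.

\paradot{Parameters}
Fix an accuracy $\eps\in(0,\frac12]$.
Let $H$ be the least integer with $\gamma^H\le\eps(1-\gamma)$, and put
\[
G:=\sum_{k=1}^H\gamma^{k-1}K^k,\qquad B:=\lceil 3G/\eps\rceil .
\]
Then $B\ge6$.
Also $1/(1-\gamma)\le2H$, because $1-H(1-\gamma)\le\gamma^H\le1-\gamma$.
If $\gamma K\le1$, then $\alpha=2$ and $G\le KH$.
Otherwise $\gamma K=\gamma^{2-\alpha}$, so $G=O(\gamma^{(2-\alpha)H})=O(\eps^{2-\alpha})$.
In both cases
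\begin{equation}\label{eq:sizes}
H=O(\ln(1/\eps)),\qquad HB/\eps=O\big(\eps^{-\alpha}\ln^2(1/\eps)\big).
\end{equation}

\paradot{Plans and Episodes}
A \emph{plan} maps percept strings of length less than $H$ to actions.
Let $\cF$ be the finite set of plans.
The agent divides its life into \emph{episodes}.
These are private to the agent, and the environment is not reset between them.
Each episode has an independent random length $N\le H$ with
\[
\Pr(N\ge k)=\gamma^{k-1}\qquad(1\le k\le H).
\]
At the start of an episode the agent draws a plan from some distribution $q$ on $\cF$, and it follows that plan for $N$ cycles.

Number the cycles of the episode $1,\dots,N$.
For a plan $f$, let $\chi_k(f)$ be $1$ if $f(x_{<j})=a_j$ for all $j\le k$, and $0$ otherwise.
Define
\[
p_k:=\sum_f q(f)\chi_k(f),\qquad m_k:=\lceil Bp_k\rceil+1\in\{2,\dots,B+1\}.
\]
Thus $m_k$ is a rounded form of the probability with which the agent chose its first $k$ actions, and
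\begin{equation}\label{eq:round}
m_k-2<Bp_k\le m_k-1 .
\end{equation}

\begin{defn}
The record of an episode is $y:=(a_k,x_k,m_k)_{k\le N}$.
Let $\cY$ be the set of all strings of between $1$ and $H$ such triples.
A record assigns to each plan $f$ the numbers
\[
c_y(f):=\sum_{k\le N}\frac{\chi_k(f)\ell_k}{Hm_k},\qquad
b_y(f):=\prod_{k\le N}\Big(1+\frac{\chi_k(f)\ell_k}{Hm_k}\Big)^{-1},\qquad
\lambda_y(f):=-\ln\big(1-c_y(f)\big).
\]
We call $c_y$ the charge and $b_y$ the score, and extend both linearly to distributions on $\cF$.
\end{defn}

These functions depend on the record alone, which is why the $m_k$ are included in it.
We have $(K|\cX|B)^H\le|\cY|\le2(K|\cX|B)^H$.
For a single plan, $0\le c_y\le\frac12$ and
\begin{equation}\label{eq:elem}
e^{-c_y}\le b_y\le\frac1{1+c_y}\le1-c_y+c_y^2,\qquad
c_y\le\lambda_y\le c_y+c_y^2,\qquad
c_y^2\le\sum_{k\le N}\frac{\chi_k\ell_k}{Hm_k^2}.
\end{equation}
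The last inequality follows from Cauchy--Schwarz, $N\le H$ and $\ell_k\le1$.

\begin{lem}\label{lem:episode}
Consider an episode that starts after a history $h$ and uses any distribution $q$.
Let $h^k$ be the history after $k$ of its cycles.
\begin{enumerate}
\item[(a)] $\E\big[\sum_{k\le N}\ell_k+HB\ln b_y(q)\big]\le\eps$.
\item[(b)] For every plan $f$, $HB\,\E[\lambda_y(f)]$ is at most the expectation of $\sum_{k\le H}\gamma^{k-1}\ell_k$ when $f$ is followed for $H$ cycles after $h$.
\item[(c)] For every function $U$ from histories to $[0,1]$, $\E\big[U(h^N)/(1-\gamma)-\sum_{k=1}^NU(h^k)\big]\le\eps$.
\end{enumerate}
\end{lem}

\begin{proof}
The probability that the episode has at least $k$ cycles and begins with $ax_{1:k}$ is
\begin{equation}\label{eq:path}
\gamma^{k-1}\,p_k\prod_{j\le k}\mu(x_j\mid h\,ax_{<j}a_j).
\end{equation}

(a) Using $-\ln b\ge1-b$, then (\ref{eq:elem}), then (\ref{eq:round}),
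\[
-HB\ln b_y(q)\ \ge\ \sum_{k\le N}\ell_k\,Bp_k\,\frac{m_k-1}{m_k^2}\ \ge\ \sum_{k\le N}\ell_k\Big(1-\frac3{m_k}\Big)\ \ge\ \sum_{k\le N}\ell_k-\frac3B\sum_{k\le N}\frac1{p_k}.
\]
For each of the $K^k$ action strings, the product in (\ref{eq:path}) sums to $1$ over $x_{1:k}$.
Hence $\E\sum_{k\le N}1/p_k\le G$, and $3G/B\le\eps$.

(b) Since $1/m+1/m^2\le1/(m-1)$, inequalities (\ref{eq:elem}) and (\ref{eq:round}) give
\[
HB\,\lambda_y(f)\le\sum_{k\le N}\frac{\chi_k(f)\ell_k}{p_k}.
\]
Take expectations using (\ref{eq:path}).
The factor $p_k$ cancels, and $\chi_k(f)\prod_{j\le k}\mu(x_j\mid h\,ax_{<j}a_j)$ is the probability of $ax_{1:k}$ under $f$.
Strings with $p_k=0$ are omitted, which can only reduce the sum.

(c) Let $u_k$ be the expectation of $U(h^k)$ when a plan drawn from $q$ is followed for $k$ cycles.
We have $\Pr(N=k)=(1-\gamma)\Pr(N\ge k)$ for $k<H$, and $\Pr(N=H)=(1-\gamma)\Pr(N\ge H)+\gamma^H$.
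Since $N$ is drawn independently, the expectation in question equals $\gamma^Hu_H/(1-\gamma)\le\eps$.
\end{proof}

\paradot{Acting with a Mixture of Advisers}
An \emph{adviser} is a map $e\colon\cY^*\to\cF$.
Given a prior $w$ on a countable set of advisers and records $y_{1:n}$, put
\[
W_n:=\sum_e w_e\prod_{i\le n}b_{y_i}\big(e(y_{<i})\big).
\]
In episode $i$, the \emph{mixture agent} picks an adviser with probability proportional to its term in $W_{i-1}$ and follows the plan $e(y_{<i})$.
If $q_i$ is the resulting distribution on plans, then $b_{y_i}(q_i)=W_i/W_{i-1}$.

For a policy $\sigma$, let $\sigma_i$ be the plan that $\sigma$ would follow if it took over at the start of episode $i$.
The \emph{redundancy} of the mixture against $\sigma$ is
\[
\Lambda_n(\sigma):=-\ln W_n-\sum_{i\le n}\lambda_{y_i}(\sigma_i).
\]

\paradot{From Redundancy to Regret}
Let $n\le T$ be the number of episodes that start within the first $T$ cycles.
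In the analysis, the last of them runs to completion.

\begin{thm}\label{thm:reduction}
For every mixture agent, environment and policy $\sigma$,
\[
R_T(\sigma)\le2\eps T+HB\,\Lambda_n(\sigma)+3H+\Xi_T(\sigma),
\]
where $\E\,\Xi_T(\sigma)=0$ and $\Pr\big(\Xi_T(\sigma)>\eps T\big)\le\exp\big(-\eps^2T/(5H^2B^2)\big)$.
\end{thm}

\begin{proof}
Put $U:=1-V^\sigma$, so that $U(h)/(1-\gamma)$ is the expected discounted loss of $\sigma$ after $h$.
Let episode $i$ start after history $h_i$ and have length $N_i$ and total loss $L_i$.
Define
\[
Z_i:=\Big[L_i+HB\ln b_{y_i}(q_i)\Big]+\Big[HB\,\lambda_{y_i}(\sigma_i)-\frac{U(h_i)}{1-\gamma}\Big]+\Big[\frac{U(h_{i+1})}{1-\gamma}-\sum_{k=1}^{N_i}U(h_i^k)\Big].
\]
Write $\E_i$ for expectation given $y_{<i}$.
The three parts of Lemma~\ref{lem:episode} give $\E_iZ_i\le2\eps$.

The first $n$ episodes occupy $T'$ cycles, where $T\le T'<T+H$.
Summing over them,
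\[
\sum_{i\le n}Z_i=\sum_{t=1}^{T'}\ell_t-\sum_{t=2}^{T'+1}U(ax_{<t})-HB\,\Lambda_n(\sigma)+\frac{U(h_{n+1})-U(h_1)}{1-\gamma}.
\]
Since $R_T(\sigma)=\sum_{t\le T}(\ell_t-U(ax_{<t}))$, we obtain
\[
R_T(\sigma)\le\sum_{i\le n}Z_i+HB\,\Lambda_n(\sigma)+H+\frac1{1-\gamma}.
\]
This is the stated inequality with $\Xi_T(\sigma):=\sum_{i\le n}(Z_i-\E_iZ_i)$.

The event $i\le n$ is determined by $y_{<i}$, so $\Xi_T(\sigma)$ is a sum of $T$ martingale differences.
Each $Z_i$ lies in a fixed interval of length at most $6H+(\frac12+\ln2)HB\le3HB$.
The Azuma--Hoeffding inequality bounds the tail by $\exp(-2\eps^2T/(9H^2B^2))$.
\end{proof}

\paradot{The Agent with Unlimited Computation}
Every policy defines an adviser.
If $\sigma$ has prior weight $w_\sigma$, then (\ref{eq:elem}) gives $\Lambda_n(\sigma)\le\ln(1/w_\sigma)$.
There are at most $S^{SK|\cX|}K^S$ controllers with $S$ states.
Under a uniform prior on them, $\E R_T(\sigma)\le3\eps T$ after $O((HB/\eps)\,S\ln S)$ cycles.
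Direct evaluation of this mixture takes time exponential in $S$.
The next section replaces it.

\section{Policy Class Approximation using Context Tree Weighting}\label{sec:ctw}

\paradot{Suffix Trees of Plans}
Fix a depth $D$.
The \emph{context} of episode $i$ is $y_{i-1}y_{i-2}\ldots y_{i-D}$.
A fixed record of length one stands in for episodes before the first.

\begin{defn}
A tree adviser consists of a tree $M$ of depth at most $D$, in which every internal node has one child for each $y\in\cY$, and a plan at each leaf.
It recommends the plan at the leaf that is a prefix of the current context.
Its prior weight is $2^{-\Gamma_D(M)}|\cF|^{-|L(M)|}$, where $L(M)$ is the set of leaves and $\Gamma_D(M)$ is the number of nodes of depth less than $D$.
\end{defn}

\paradot{Weighted Scores}
For $u\in\cY^{\le D}$, let $I(u)$ be the set of completed episodes whose context begins with $u$.
Put
\[
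P_e^u:=\frac1{|\cF|}\sum_{f\in\cF}\prod_{i\in I(u)}b_{y_i}(f),\qquad
P_w^u:=\begin{cases}P_e^u&\text{if }|u|=D,\\[2pt] \frac12P_e^u+\frac12\prod_{y\in\cY}P_w^{uy}&\text{otherwise.}\end{cases}
\]
This is the CTW recursion \cite{ctw}, with $P_e^u$ in place of the Krichevsky--Trofimov estimator.
A tree is either a single leaf or a root with one subtree per record.
Expanding the recursion by the distributive law, as in \cite[Lemma~2]{veness}, therefore gives
\[
P_w^{\varnothing}=\sum_M2^{-\Gamma_D(M)}\prod_{u\in L(M)}P_e^u=W_n .
\]
Unvisited nodes have $P_e^u=P_w^u=1$ and need not be stored.
In particular $W_0=1$, so the prior is normalised.

\paradot{A Search Tree at Every Context}
The sum over plans also factorises.
Fix $u$.
For $v\in(\cA\times\cX)^{k-1}$ with $k\le H$ and for $a\in\cA$, let $\beta(va)$ be the product of the factors $(1+\ell_k/(Hm_k))^{-1}$ over the episodes in $I(u)$ that begin with $va$.
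Define
\begin{equation}\label{eq:search}
Q(v):=\frac1K\sum_{a\in\cA}\beta(va)\prod_{x\in\cX}Q(vax),
\end{equation}
with $Q(v):=1$ when $v$ has $H$ cycles.
The product of the scores of a plan $f$ is the product of $\beta(va)$ over all $va$ consistent with $f$.
A uniformly random plan chooses its actions independently at different percept strings.
Hence $P_e^u=Q(\varnothing)$.
For the same reason, a plan drawn in proportion to its product of scores, and conditioned to agree with $v$, next plays $a$ with probability
\[
\theta^u(a\mid v):=\frac{\beta(va)\prod_xQ(vax)}{K\,Q(v)} .
\]
Unvisited $v$ again have $Q(v)=1$.

\paradot{The Algorithm}
The mixture agent over tree advisers runs an episode as follows.
\begin{enumerate}
\item Let $u_0,\dots,u_D$ be the prefixes of the current context.
Given that $u_d$ is a node of the sampled tree, it is a leaf with probability $s_d:=P_e^{u_d}/(2P_w^{u_d})$ for $d<D$, and $s_D:=1$.
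Compute $\omega_d:=s_d\prod_{j<d}(1-s_j)$.
\item Draw $N$.
For $k=1,\dots,N$, choose $a_k$ with probability $p_k/p_{k-1}$, where $p_0=1$ and
$p_k=\sum_d\omega_d\prod_{j\le k}\theta^{u_d}(a_j\mid ax_{<j})$.
Then observe $x_k$ and compute $m_k$.
\item At each $u_d$, update $\beta$ and $Q$ along the path $ax_{1:N}$.
Then update $P_w$ from $u_D$ back to the root.
\end{enumerate}

\begin{proposition}\label{prop:time}
The algorithm uses $O(K(D+1))$ amortised arithmetic and dictionary operations per cycle.
All numbers are rationals whose length is polynomial in $T$, $D$ and $\ln(HB)$.
\end{proposition}

\begin{proof}
Store each product over children at its parent, and update it by dividing out the old factor.
An episode of $N$ cycles then touches $N$ search nodes at each of $D+1$ contexts, at cost $O(K)$ each.
Each record is read during $D$ later context look-ups.
Every $\beta$, $Q$, $P_e$ and $P_w$ lies in $(0,1]$.
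A denominator for it is the product of the denominators of the score factors seen so far, with a factor $K$ or $2$ for each stored node.
The other quantities are obtained from these by the displayed formulas, which have polynomial size.
\end{proof}

\paradot{Redundancy against Policies of Small Width}
A suffix tree cannot in general imitate a finite-state controller.
It can nevertheless match the controller's total charge on every sequence of records.
The recent records contain enough information to replay a small learning algorithm, whose only task is to find the state the controller was in a few episodes ago.
Since the $m_k$ are recorded, the output of that algorithm is a fixed function of the context.

\begin{lem}\label{lem:window}
For every policy $\sigma$, every $y_{1:n}\in\cY^n$ and every $1\le d\le D$, there is a tree adviser $e$ of depth less than $d$ with
\[
\sum_{i\le n}c_{y_i}\big(e(y_{<i})\big)\le\sum_{i\le n}\lambda_{y_i}(\sigma_i)+\frac{n\ln S_\sigma(dH)}d+\frac d2 .
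\]
\end{lem}

\begin{proof}
Let $\cG$ be a smallest cover of $\sigma$ at length $dH$.
A string $s$ of records spells out a history once the $m_k$ are deleted.
For $g\in\cG$, let $g[s]$ be the plan that $g$ follows after this history.
Define
\[
\Omega_g(s):=\prod_{j\le|s|}\big(1-c_{s_j}(g[s_{<j}])\big),\qquad \Omega(s):=\frac1{|\cG|}\sum_{g\in\cG}\Omega_g(s).
\]
Let $\varphi(s)$ be the distribution of $g[s]$ when $g$ is drawn in proportion to $\Omega_g(s)$.
By linearity of the charge,
\begin{equation}\label{eq:ratio}
\Omega(sy)/\Omega(s)=1-c_y(\varphi(s)).
\end{equation}

Fix $j\le n$ and put $j':=\min\{n,j+d-1\}$.
Episodes $j,\dots,j'$ contain at most $dH$ cycles.
By Definition~\ref{def:width}, some $g\in\cG$ started at episode $j$ recommends the same action as $\sigma$ at each of these cycles.
The charge of a policy's plan depends only on the first cycle of the episode, if any, at which the policy disagrees with the action taken.
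So $c_{y_i}(g[y_{j:i-1}])=c_{y_i}(\sigma_i)$ for $j\le i\le j'$.
Using $c\le-\ln(1-c)$, then (\ref{eq:ratio}), then $\Omega\ge\Omega_g/|\cG|$,
\[
\sum_{i=j}^{j'}c_{y_i}\big(\varphi(y_{j:i-1})\big)\ \le\ -\ln\Omega(y_{j:j'})\ \le\ \ln|\cG|+\sum_{i=j}^{j'}\lambda_{y_i}(\sigma_i).
\]
Sum over $j=1,\dots,n$ and group the terms on the left by $d'=i-j$.
Each $\lambda_{y_i}(\sigma_i)$ is non-negative and occurs at most $d$ times, so
\[
\sum_{d'=0}^{d-1}\ \sum_{d'<i\le n}c_{y_i}\big(\varphi(y_{i-d':i-1})\big)\ \le\ n\ln|\cG|+d\sum_{i\le n}\lambda_{y_i}(\sigma_i).
\]
For some $d'$, the inner sum is at most $1/d$ of the right-hand side.
Including the first $d'$ episodes, with padded contexts, adds at most $d/2$.

We now have a distribution on plans for each context of length $d'$, with total charge within the required bound.
The total charge incurred at a context is linear in that distribution, so some single plan does at least as well there.
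Place these plans at the leaves of the full tree of depth $d'$.
\end{proof}

\begin{thm}\label{thm:redundancy}
For every policy $\sigma$, every $y_{1:n}\in\cY^n$ and every $1\le d\le D$, the mixture of tree advisers satisfies
\[
\Lambda_n(\sigma)\le\frac{n\ln S_\sigma(dH)}d+3|\cY|^d .
\]
\end{thm}

\begin{proof}
Take $e$ from Lemma~\ref{lem:window}.
By (\ref{eq:elem}), $-\ln W_n\le\ln(1/w_e)+\sum_ic_{y_i}(e(y_{<i}))$.
The tree of $e$ has at most $|\cY|^{d-1}$ leaves and at most $2|\cY|^{d-1}$ nodes.
Also $\ln|\cF|\le H|\cX|^{H-1}\ln K\le|\cY|$.
Hence $\ln(1/w_e)\le2|\cY|^{d-1}+|\cY|^d\le2|\cY|^d$.
Finally, $d/2\le|\cY|^d$.
\end{proof}

\section{Putting it All Together}\label{sec:together}

\agent, with accuracy $\eps$ and lifetime $T$, is the algorithm of Section~\ref{sec:ctw} with $D:=\lfloor\log_2T\rfloor$.
By Proposition~\ref{prop:time} it uses $O(\log T)$ amortised operations per cycle, and time polynomial in $T$ overall.
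Theorems~\ref{thm:reduction} and~\ref{thm:redundancy} give, for every environment, every $\sigma$ and every $1\le d\le D$,
\begin{equation}\label{eq:master}
R_T(\sigma)\le\Big(2\eps+\frac{HB\ln S_\sigma(dH)}d\Big)T+4HB|\cY|^d+\Xi_T(\sigma).
\end{equation}

\paradot{Competing with All Finite-State Controllers}
Running the agent with accuracy $\eps/5$ turns the next theorem into the form stated in the introduction.

\begin{thm}\label{thm:main}
For each $\eps\in(0,\frac12]$ there is $\kappa=O(\eps^{-\alpha}\ln^4(1/\eps))$ with the following property.
In every environment, for all $S\ge2$ and $T\ge S^\kappa$, \agent\ satisfies
\[
\Pr\big(R_T(\sigma)\le5\eps T\text{ for every $S$-state controller }\sigma\big)\ \ge\ 1-e^{-\sqrt T}.
\]
Moreover, $\E R_T(\sigma)\le4\eps T$ for each such $\sigma$.
\end{thm}

\begin{proof}
Let $d:=\lceil(HB/\eps)\ln S\rceil\le2(HB/\eps)\ln S$.
By (\ref{eq:sizes}) and $\ln|\cY|=O(\ln^2(1/\eps))$, we can choose $\kappa$ of the stated order so that $T\ge S^\kappa$ implies
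\[
T\ge4HB|\cY|^d/\eps,\qquad \sqrt T\ge10H^2B^2/\eps^2,\qquad \sqrt T\ge2K|\cX|S^2 .
\]
The first condition gives $d\le D$.
It also turns (\ref{eq:master}) into $R_T(\sigma)\le4\eps T+\Xi_T(\sigma)$, which proves the bound in expectation.
By the second condition, $\Pr(\Xi_T(\sigma)>\eps T)\le e^{-2\sqrt T}$.
By the third, the number of controllers is at most $S^{SK|\cX|}K^S\le e^{\sqrt T}$.
A union bound completes the proof.
\end{proof}

The agent is not told $S$, and the controller may be chosen after the whole history has been seen.
Controllers with a fixed number $c$ of counters have infinitely many configurations, but they satisfy $\ln S_\sigma(dH)\le\ln S+c\ln(dH+1)$.
For fixed $\eps$, inequality (\ref{eq:master}) therefore gives expected regret at most $4\eps T$ against them too, after polynomially many cycles in $S$.

\paradot{Several Agents}
Suppose that $P$ copies of \agent, with independent random bits, act in one world with arbitrary hidden dynamics and separate rewards.
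For each copy, the world and the other copies form an environment.
So for $T\ge S^\kappa$, with probability at least $1-Pe^{-\sqrt T}$, every copy has regret at most $5\eps T$ against every $S$-state controller.
None of them needs a model class that contains the others.

\paradot{Learning Every Learnable Shift-Closed Class}
A policy is \emph{observation-driven} if it is a map $\sigma\colon\cO^*\to\cA$ that ignores past actions and rewards.
A class $\Pi$ of such policies is \emph{shift-closed} if $v\mapsto\sigma(uv)$ belongs to $\Pi$ whenever $\sigma\in\Pi$ and $u\in\cO^*$.
It is \emph{learnable} if for every $\delta>0$ there are arbitrarily large $n$ for which some agent has $\E R_n(\sigma)\le\delta n$ in all environments and for all $\sigma\in\Pi$.
That agent may depend on $\Pi$, $\delta$ and $n$, and need not be computable.
The class may be uncountable.

\begin{thm}\label{thm:universal}
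A shift-closed class $\Pi$ of observation-driven policies is learnable if and only if, for every $\eps\in(0,\frac12]$, \agent\ with accuracy $\eps$ satisfies
\[
\limsup_{T\to\infty}\ \sup_{\mu}\ \sup_{\sigma\in\Pi}\ \frac{\E R_T(\sigma)}T\le2\eps .
\]
\end{thm}

\begin{proof}
The displayed property implies learnability by definition.
Conversely, fix $\delta\le\frac14$, and take $n\ge H$ and an agent with expected regret at most $\delta n$.

For $\sigma\in\Pi$ and an observation sequence $o_1o_2\ldots$, consider the environment that emits this sequence and pays $1$ if $a_t=\sigma(o_{<t})$ and $0$ otherwise.
Here $V^\sigma=1$, so the agent disagrees with $\sigma$ at most $\delta n$ times in expectation.
The distribution of $a_t$ is determined by $o_{<t}$ and the \emph{labels} $\sigma(o_{<s})$ for $s<t$.
Consider the deterministic predictor that is given these data and guesses a most probable value of $a_t$.
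Whenever it is wrong, the agent is wrong with probability at least $\frac12$.
So it makes at most $2\delta n$ errors in $n$ steps, for every $\sigma\in\Pi$ and every observation sequence.

Following \cite{bps}, we turn the predictor into a cover.
For each list of at most $2\delta n$ times in $\{1,\dots,n\}$, with an action for each, form a policy that runs the predictor, overrides it as listed, and feeds its own outputs back as labels.
For any $\sigma\in\Pi$ and any observation sequence, the list of true corrections reproduces $\sigma$.
Since $\Pi$ is shift-closed, these policies cover every $\sigma\in\Pi$ at length $n$.
Counting the lists gives $\ln S_\sigma(n)\le n\eta(\delta)$, where
\[
\eta(\delta):=-2\delta\ln(2\delta)-(1-2\delta)\ln(1-2\delta)+2\delta\ln K .
\]
Apply (\ref{eq:master}) with $d:=\lfloor n/H\rfloor\ge n/(2H)$ and let $T\to\infty$.
The upper limit in the theorem is at most $2\eps+2H^2B\,\eta(\delta)$.
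Now let $\delta\to0$.
\end{proof}

\section{The Price of Feasibility}\label{sec:lower}

We now show that the exponent in Theorem~\ref{thm:main} is nearly optimal among all polynomial-time agents, under a standard hardness assumption.
The letters $k,m,n,L,N,I$ and $\theta$ have new meanings in this section.

\paradot{Sparse Parity with Noise}
Let $s$ be uniform in $\{0,1\}^N$.
A \emph{sample} is a uniformly random set of $k$ coordinates together with a label.
The label is the parity of $s$ on that set, flipped with probability $\theta$.

\begin{assumption}\label{ass:lpn}
There is $c_0>0$ such that the following holds for all sufficiently large constants $k$ and all constants $\theta\in(0,\frac12)$.
Every randomised algorithm running in time polynomial in $N$ has advantage $o(1)$ in distinguishing $\lfloor N^{c_0k}\rfloor$ samples from samples with independent uniform labels.
\end{assumption}

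Assumptions of this kind go back to Feige \cite{feige} and Alekhnovich \cite{alek}.
Known polynomial-time methods need about $N^{k/2}$ samples, and there are corresponding sum-of-squares lower bounds \cite{kmow}.

\begin{thm}\label{thm:lower}
Suppose that Assumption~\ref{ass:lpn} holds, and let $\cO=\cR=\{0,1\}$.
For every $K\ge2$ and $\gamma$ there is $c_1>0$ such that the following holds for all sufficiently small $\eps$ and all integers
\[
1\le\kappa'\le c_1\big(\eps\ln(1/\eps)\big)^{-\alpha}.
\]
Take any agent that is given $S$, lives for $T=S^{\kappa'}$ cycles, and runs in time polynomial in $S$.
Then for infinitely many $S$ there are a POMDP with at most $S$ states and an $S$-state controller $\sigma$ such that $\E R_T(\sigma)\ge\eps T$.
\end{thm}

The environment will announce passwords in a code that a small automaton can read but an efficient learner cannot.
The longer a password takes to find by trial, the longer its announcement can be, and the stronger the code.

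\paradot{A Lock}
Fix an integer $L\ge1$ and a rational $\Delta\in(0,\frac18]$.
Put
\[
\nu:=\lfloor L\log_2K\rfloor\ge1,\qquad J:=\Big\lfloor\frac{2^\nu}{128\Delta^2}\Big\rfloor\ge1,\qquad I:=J+\lceil J\gamma^{-L}\rceil\le3J\gamma^{-L}.
\]
Identify $\{0,1\}^\nu$ with a subset of $\cA^L$.
A \emph{lock} has a password in this set and lasts for $I$ rounds of $L+1$ cycles.
In the first $L$ cycles of a round, the agent types a string and receives reward $0$.
In the last cycle, one designated action is a \emph{bet} and every other action is a \emph{pass}.
The reward is then $1$ with probability $\frac12$ after a pass, $\frac12+\Delta$ after a bet on the password, and $\frac12-\Delta$ after a bet on any other string.
All observations are $0$.
The \emph{cost} of a round is $0$ for a correct bet, $\gamma^L$ for a pass and $1$ for a wrong bet.

\begin{lem}\label{lem:lock}
If the password is uniform and independent of the agent's past, then the expected total cost of a lock is at least $\gamma^LI/24$.
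\end{lem}

\begin{proof}
Stop the process after the $J$th bet or at the end of the lock, whichever comes first.
Let $\mathbb P_z$ be its law under password $z$, and $\mathbb P_*$ its law when every bet is treated as wrong.
The KL divergence between Bernoulli distributions with means $\frac12-\Delta$ and $\frac12+\Delta$ is at most $16\Delta^2$.
By the chain rule, $\mathrm{KL}(\mathbb P_*\|\mathbb P_z)$ is at most $16\Delta^2$ times the $\mathbb P_*$-expected number of bets on $z$.
Its average over $z$ is therefore at most $16\Delta^2J/2^\nu\le\frac18$.
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\frac14$.

Let $A_z$ be the event that $J$ bets are made and more than half of these first $J$ are on $z$.
These events are disjoint, so the average of $\mathbb P_z(A_z)$ is at most $2^{-\nu}+\frac14\le\frac34$.
If $A_z$ fails under password $z$, then either there are at least $J/2$ wrong bets, or there are more than $I-J\ge J\gamma^{-L}$ passes.
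In both cases the cost is at least $J/2$.
The expected cost is thus at least $J/8\ge\gamma^LI/24$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We choose $L$ and $\Delta$ at the end.
Define the constants
\[
k:=\Big\lfloor\frac{I(L+1)}\nu\Big\rfloor,\qquad \eps_0:=\frac{\Delta\gamma^L}{100(L+1)},\qquad \theta:=\frac{\eps_0}\nu .
\]
Suppose that $k$ is large enough for Assumption~\ref{ass:lpn} and that $1\le\kappa'\le c_0k/6$.
Let $m\to\infty$ through multiples of $\nu$, and put $n:=2^m$ and $S:=n^3$.
Then $n^3\le T\le n^{c_0k/2}$.
Until the last step, constants in $O(\cdot)$ may depend on $L$ and $\Delta$.

\emph{The environment.}
Its parameters are $m$ secret arrays $s^1,\dots,s^m\in\{0,1\}^{k\times n}$.
It repeats the following phase for ever.
\begin{enumerate}
\item For $km$ cycles it ignores the actions, pays $0$ and emits uniform bits.
These spell out indices $i_1,\dots,i_k\in\{1,\dots,n\}$.
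\item It forms a hidden $m$-bit \emph{key}.
The $j$th bit is $s^j[1,i_1]\oplus\dots\oplus s^j[k,i_k]$, flipped independently with probability $\theta$.
\item It cuts the key into $m/\nu$ passwords and runs one lock with each.
\end{enumerate}
A phase has $O(m)$ cycles.
By the choice of $k$, at least half of them belong to locks.

The environment needs to store its position in the phase, the index being read, $m$ running parities (later the key), and whether the string typed so far is correct.
This takes $O(mn^2)$ states, which is at most $S$ for large $m$.
The controller $\sigma$ keeps the same data but omits the noise.
It types its version of the password, and it bets exactly when the string actually typed in the round matches that version.
It too has at most $S$ states.
We draw the secrets uniformly at random and bound the expected regret, which suffices.

\emph{Efficient agents incur a large cost.}
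Let $\psi\in[0,1]$ be the total cost of the rounds completed by cycle $T$, divided by $T$.
Suppose first that all keys are uniform and independent of each other and of the indices.
Completed locks occupy at least $T/2-O(m)$ cycles, so Lemma~\ref{lem:lock} gives
\begin{equation}\label{eq:cost}
\E\psi\ge\frac{\gamma^L}{48(L+1)}-o(1).
\end{equation}
We claim that (\ref{eq:cost}) also holds for the real keys.
Given the indices and keys of $T$ phases, one can simulate the agent and compute $\psi$ in polynomial time.
If the claim failed, accepting with probability $\psi$ would distinguish real keys from uniform ones with some constant advantage $\delta>0$ for infinitely many $m$.

Take $N=kn$, and view the secret in Assumption~\ref{ass:lpn} as a $k\times n$ array.
A sample has one coordinate in each row with probability at least $k!/k^k$, and its $k$ column indices are then independent and uniform.
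A batch of $mT$ samples contains $T$ such samples except with probability $e^{-\Omega(T)}$.
Use their indices for the phases, and use their labels as the $j$th key bit, for a uniformly random $j$.
Generate the earlier key bits from fresh secrets and the later ones uniformly.
By the usual hybrid argument, this test has advantage at least $\delta/(2m)$ for infinitely many $m$.

To amplify it, take $m^3$ batches.
Add to the labels of each batch the parities of a fresh uniform array.
Real batches then have independent uniform secrets, and uniform labels stay uniform.
Compare the acceptance frequency of the test on these batches with its frequency on $m^3$ self-generated batches with uniform labels.
Report real labels if the two differ by more than $\delta/(4m)$.
By Hoeffding's inequality, the advantage tends to $1$ along the same values of $m$.
Only $m^4T\le N^{c_0k}$ samples are used, which contradicts Assumption~\ref{ass:lpn}.
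This proves the claim.

\emph{From cost to regret.}
Consider a player who knows the true keys, always types the next symbol of the password, and bets exactly when the string typed is correct.
Let $\Phi_t\in[0,1]$ be this player's value on taking over at cycle $t$.
It depends only on the position in the phase and on whether the current string is correct so far.
Define
\[
g_t:=\Phi_t-\E\big[(1-\gamma)r_t+\gamma\Phi_{t+1}\ \big|\ \text{state of the environment},\,a_t\big].
\]
If the first wrong symbol of a round is typed in its $j$th cycle, then at that cycle $g_t=(1-\gamma)\gamma^{L+1-j}\Delta\ge(1-\gamma)\gamma^L\Delta$.
At a wrong bet, or at a pass on the correct string, $g_t=(1-\gamma)\Delta$.
Otherwise $g_t=0$.
So the $g_t$ of a round sum to at least $(1-\gamma)\Delta$ times its cost.
Telescoping gives
\[
\sum_{t\le T}\E g_t=(1-\gamma)\sum_{t\le T}\E[\Phi_t-r_t]+\gamma\,\E[\Phi_1-\Phi_{T+1}],
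\]
and hence $\sum_{t\le T}\E[\Phi_t-r_t]\ge\Delta T\,\E\psi-1/(1-\gamma)$.

Now let this player and $\sigma$ each take over at cycle $t$, with the same indices and noise.
They act identically in any lock whose $\nu$ password bits were not flipped.
For each lock, this event has probability at least $1-\nu\theta$.
Their expected rewards at every cycle from $t$ onwards therefore differ by at most $\nu\theta=\eps_0$, so $\E V^\sigma(ax_{<t})\ge\E\Phi_t-\eps_0$.
Together with (\ref{eq:cost}), this yields
\[
\frac{\E R_T(\sigma)}T\ \ge\ \frac{100}{48}\eps_0-\eps_0-o(1)\ \ge\ \eps_0
\]
for all large $m$.

\emph{Choice of parameters.}
We need $\eps_0\ge\eps$.
Note that $k\ge\lfloor I/\log_2K\rfloor$ and $I\ge(K/\gamma)^L/(512\Delta^2)$.
If $\gamma K\le1$, take $L=1$ and a rational $\Delta\in[200\eps/\gamma,\,400\eps/\gamma]$.
Then $k=\Omega(\eps^{-2})$, and $\alpha=2$.
If $\gamma K>1$, take $\Delta=\frac18$ and the largest $L$ with $\eps_0\ge\eps$.
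Then $L=O(\ln(1/\eps))$ and $\gamma^{-L}>\gamma/(800(L+2)\eps)$, while $(K/\gamma)^L=(\gamma^{-L})^\alpha$.
In both cases $k=\Omega((\eps\ln(1/\eps))^{-\alpha})$.
The requirements on $k$ and $\kappa'$ therefore hold for small $\eps$ and a suitable $c_1$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paradot{Related Work}
The closest efficient agents are MC-AIXI \cite{veness} and Active-LZ \cite{activelz}.
Their guarantees concern environments that are Markov of some finite order.
More general results assume that the true environment lies in a known finite or compact class \cite{lhs}, or in a countable one \cite{leike}.
The recent model-free agent of Kim and Lee \cite{aiqi} requires its class of return predictors to contain the true one.
Golowich, Moitra and Rohatgi \cite{gmr} learn POMDPs in quasipolynomial time under an observability condition.
Their result allows long horizons and is incomparable with ours.

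De Farias and Megiddo \cite{dfm} and Poland and Hutter \cite{ph} compete with experts in reactive environments by following an expert for a stretch of time.
Theorem~\ref{thm:reduction} belongs to this line of work.
Their algorithms treat experts individually, and so do not give time polynomial in $S$ for the class of $S$-state controllers.

The principle that Markov rules of order proportional to $\log S$ compete with $S$-state machines on individual sequences is due to Feder, Merhav and Gutman \cite{fmg}, building on \cite{lz}.
It was extended to general losses in \cite{mf} and to losses with memory in \cite{mosw}.
In those works the sequence is fully observed and does not react to the learner.
Lemma~\ref{lem:window} is a version of this principle for importance-weighted losses.
It uses the linear multiplicative update of \cite{prod}.
The second-order penalty then falls on the competitor, where Lemma~\ref{lem:episode}(b) absorbs it.

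Helmbold and Schapire \cite{hs} observed that the CTW recursion works for general exponential weights, and tree-structured mixtures have been used for contextual bandits \cite{ney}.
Implicit exploration on a tree of decisions appears in \cite{kozuno}.

Sharan, Kakade, Liang and Valiant \cite{sklv} show that short windows predict hidden Markov models well on average.
They also prove computational lower bounds, which are tight for large alphabets and lose a superconstant factor in the exponent for binary ones.
Our encoding of sparse parities in a small automaton follows their constructions and that of Daniely and Vardi \cite{dv}.
Combining it with locks produces the dependence on $K$ and $\gamma$.
The ratio $\ln K/\ln(1/\gamma)$ also governs open-loop planning \cite{olop}.

We know of no earlier agent that competes with all $S$-state controllers in arbitrary environments using time and experience polynomial in $S$.

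\paradot{Limitations}
The bounds are polynomial only for fixed alphabets, discount and accuracy, and the degree is large.
With two actions and $\gamma=0.9$, we have $\alpha\approx7.6$.
Theorem~\ref{thm:lower} shows that this is unavoidable in the worst case if Assumption~\ref{ass:lpn} holds.
We make no claim about practical performance.

Regret is measured along the agent's own history.
An agent that falls into a trap is afterwards compared with controllers in the same trap, so the results do not provide safe exploration.

Finally, Theorem~\ref{thm:universal} is restricted to observation-driven policies, and its rate depends on the class.
Theorem~\ref{thm:main} allows controllers to read actions and rewards as well.

\section{Future Scalability}\label{sec:future}

\paradot{Using a Model When One Is Available}
A planner with a learnt model, such as MC-AIXI with a fixed random seed, defines a policy $\sigma$.
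It can be added to our mixture with prior weight $\frac12$.
This raises the bound of Theorem~\ref{thm:redundancy} by $\ln2$ and gives $\Lambda_n(\sigma)\le\ln2$.
It would be useful to know when a model can also reduce $G$, which is the source of the exponential dependence on the horizon.

\paradot{Richer Competitors}
A controller with a stack can have exponential width, and (\ref{eq:master}) then gives nothing.
We do not know whether an agent can compete with all pushdown controllers of size $S$ using time and experience polynomial in $S$.

\section{Conclusion}

A feasible general agent can have a guarantee without being able to model its environment.
For fixed alphabets, discount and accuracy, Context Tree Weighting over plans competes along its own history with every finite-state controller, in every environment, after polynomially many cycles.
If sparse parity with noise is hard, the degree of that polynomial is optimal up to logarithmic factors.

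\begin{thebibliography}{99}\small
\bibitem{alek} M.~Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.
\bibitem{exp4} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Computing}, 32, 2002.
\bibitem{bps} S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem{olop} S.~Bubeck and R.~Munos. Open loop optimistic planning. \emph{COLT}, 2010.
\bibitem{prod} N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
\bibitem{dv} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. \emph{COLT}, 2021.
\bibitem{dfm} D.~P. de~Farias and N.~Megiddo. Combining expert advice in reactive environments. \emph{J. ACM}, 53, 2006.
\bibitem{activelz} V.~Farias, C.~Moallemi, B.~Van~Roy and T.~Weissman. Universal reinforcement learning. \emph{IEEE Trans. Inf. Theory}, 56, 2010.
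\bibitem{fmg} M.~Feder, N.~Merhav and M.~Gutman. Universal prediction of individual sequences. \emph{IEEE Trans. Inf. Theory}, 38, 1992.
\bibitem{feige} U.~Feige. Relations between average case complexity and approximation complexity. \emph{STOC}, 2002.
\bibitem{gmr} N.~Golowich, A.~Moitra and D.~Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. arXiv:2206.03446, 2022.
\bibitem{he} J.~He, D.~Zhou and Q.~Gu. Nearly minimax optimal reinforcement learning for discounted MDPs. arXiv:2010.00587, 2020.
\bibitem{hs} D.~Helmbold and R.~Schapire. Predicting nearly as well as the best pruning of a decision tree. \emph{Machine Learning}, 27, 1997.
\bibitem{hutter} M.~Hutter. \emph{Universal Artificial Intelligence}. Springer, 2005.
\bibitem{kl} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{aiqi} Y.~Kim and J.~Lee. A model-free universal AI. arXiv:2602.23242, 2026.
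\bibitem{kmow} P.~Kothari, R.~Mori, R.~O'Donnell and D.~Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.
\bibitem{kozuno} T.~Kozuno, P.~M\'enard, R.~Munos and M.~Valko. Learning in two-player zero-sum partially observable Markov games with perfect recall. \emph{NeurIPS}, 2021.
\bibitem{lh} T.~Lattimore and M.~Hutter. Asymptotically optimal agents. \emph{ALT}, 2011.
\bibitem{lhs} T.~Lattimore, M.~Hutter and P.~Sunehag. The sample-complexity of general reinforcement learning. \emph{ICML}, 2013.
\bibitem{leike} J.~Leike, T.~Lattimore, L.~Orseau and M.~Hutter. Thompson sampling is asymptotically optimal in general environments. \emph{UAI}, 2016.
\bibitem{mf} N.~Merhav and M.~Feder. Universal schemes for sequential decision from individual data sequences. \emph{IEEE Trans. Inf. Theory}, 39, 1993.
\bibitem{mosw} N.~Merhav, E.~Ordentlich, G.~Seroussi and M.~Weinberger. On sequential strategies for loss functions with memory. \emph{IEEE Trans. Inf. Theory}, 48, 2002.
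\bibitem{ney} M.~Mohaghegh Neyshabouri, K.~Gokcesu, H.~Gokcesu, H.~Ozkan and S.~Kozat. Asymptotically optimal contextual bandit algorithm using hierarchical structures. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 30, 2019.
\bibitem{neu} G.~Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. \emph{NIPS}, 2015.
\bibitem{sklv} V.~Sharan, S.~Kakade, P.~Liang and G.~Valiant. Prediction with a short memory. \emph{STOC}, 2018.
\bibitem{veness} J.~Veness, K.~S. Ng, M.~Hutter, W.~Uther and D.~Silver. A Monte-Carlo AIXI approximation. \emph{J. Artificial Intelligence Research}, 40, 2011. arXiv:0909.0801.
\bibitem{ctw} F.~Willems, Y.~Shtarkov and T.~Tjalkens. The context-tree weighting method: basic properties. \emph{IEEE Trans. Inf. Theory}, 41, 1995.
\bibitem{lz} J.~Ziv and A.~Lempel. Compression of individual sequences via variable-rate coding. \emph{IEEE Trans. Inf. Theory}, 24, 1978.
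\end{thebibliography}

\end{document}
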